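# Contact Patterns in the Linear Regulator Problem with Second-Order State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time-invariant linear regulator problem of dimension $n$ with smooth bilateral constraints on a scalar output of relative degree two. The end states are fixed and satisfy the constraints strictly. Let $M\le 2n$ be the dimension of the space of unconstrained extremal outputs. We prove that a sufficiently short time interval in which both constraints are active contains at most $2M-6\le 4n-6$ contact points. The admissible length does not depend on the end states, and the bound $2M-6$ is attained for every such system. More precisely, one inequality describes all sequences of touching points and subarcs that can occur in such an interval. It also describes the sequences of two or more contacts with a single constraint, if that constraint is an extremal output. The four cases found by Dontchev and Kolmanovsky for the double integrator are recovered with $M=4$. For analytic constraints, the number of contact points in the whole horizon is bounded uniformly in the end states.

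**Key Words.** Linear-quadratic problems, second-order state constraints, contact points, boundary arcs, sign changes.

## 1. Introduction

The subject of this paper is the following regulator problem with bilateral output constraints:

$$\min\ \tfrac12\int_a^b (x^\top Qx+u^\top u)\,dt, \tag{1a}$$
$$\text{s.t.}\quad \dot x=Ax+Bu,\qquad x(a)=x_a,\quad x(b)=x_b,\qquad u\in L^2, \tag{1b}$$
$$e(t)\le y(t):=l^\top x(t)\le d(t),\qquad t\in[a,b]. \tag{1c}$$

Here $x(t)\in\mathbb R^n$, the control has any dimension, the matrices are constant, and $Q$ is symmetric and positive semidefinite. We assume throughout that the width $w=d-e$ is positive, that the problem is feasible, and that (1c) is strict at $a$ and $b$. The optimal control then exists and is unique. We also assume that the constraints are of second order:

$$l^\top B=0,\qquad l^\top AB\ne0. \tag{2}$$

Dontchev and Kolmanovsky (Ref. 1, Theorem 2.1) described the solution for the double integrator with $Q=0$ and affine $e,d$, which is the problem that they obtain between two fixed knots. The optimal output has no contact with the constraints, or one touching point, or one subarc, or one touching point on each constraint. In particular, it has at most two contact points.

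We obtain the corresponding description for every system satisfying (2). Suppose that, in some interval, the output meets the constraints in $\kappa\ge2$ components, each a touching point or a subarc. Let $\theta\in\{0,1,2\}$ be the number of subarcs among the first and the last component. Let $\gamma$ be the number of pairs of consecutive components lying on the same constraint. With $M\le2n$ denoting the dimension of the space of unconstrained extremal outputs, the relevant condition is

$$\kappa+\theta+\gamma\le M-2. \tag{3}$$

In Section 2, we prove for constraints of class $C^M$ that (3) holds in every sufficiently short interval in which both constraints are active. It also holds when only one constraint is active and this constraint is an extremal output. The admissible length is independent of $x_a$ and $x_b$. It is infinite in the setting of Ref. 1, where $M=4$ and (3) leaves only the touching pair. In general, it involves a constant that we obtain by compactness and do not compute. In Section 3, we show that every pattern satisfying (3) occurs, for every system and on every sufficiently short horizon. Thus, the exact counterpart of the number two in Ref. 1 is $2M-6$. Section 4 treats the double integrator between curved constraints on an arbitrary horizon, and Section 5 gives examples.

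The results of Ref. 1 are related to earlier work on cubic splines with obstacles (Refs. 2–3). For general systems, the known results are qualitative. For a one-sided constant constraint, the optimal control is piecewise analytic when the constraint is of first order (Ref. 1, Theorem 7.1, based on Ref. 4). As reported in Ref. 1, the same follows under (2) from the work of Dikusar and Milyutin (Ref. 5). For third-order constraints, Robbins (Ref. 6) found infinitely many contact points, so that our bounds cannot extend to that order; see Ref. 7 for chattering in time-optimal problems. The theory of second-order conditions and shooting in Ref. 8 assumes finitely many junctions, and Hermant (Ref. 9) studied how a touching point of a second-order constraint turns into two touching points or a subarc. Recent multiple-arc methods (Ref. 10) take the sequence of arcs as an input. To our knowledge, neither a bound in terms of the dimension nor a list of the possible sequences was available for problem (1).

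Our bound may be viewed as a state-constrained analog of Feldbaum's theorem on the number of switchings (Ref. 11). From Ref. 1 we take the use of the sign of the jump of the third derivative at a contact point. Counting zeros on short intervals is in the spirit of disconjugacy theory (Ref. 12). The additional difficulty here is that the multiplier is a measure and that the contacts may cluster on many time scales. The construction in Section 3 starts from a variant of the theorem of Davis on polynomials with prescribed extreme values (Ref. 13).

## 2. Structure of the Solution

We begin with the notation. Put $\hat l=l/|B^\top A^\top l|^2$ and

$$H=\begin{bmatrix}A&BB^\top\\ Q&-A^\top\end{bmatrix},\qquad c=\begin{bmatrix}l\\0\end{bmatrix},\qquad f=\begin{bmatrix}0\\-\hat l\end{bmatrix}.$$

By (2),

$$c^\top f=c^\top Hf=c^\top H^2f=0,\qquad c^\top H^3f=1. \tag{4}$$

Let $P$ be the monic polynomial of least degree with $c^\top P(H)=0$, and let $M=\deg P\le2n$. The *extremal outputs* $c^\top\exp(Ht)v$, $v\in\mathbb R^{2n}$, are exactly the solutions of $P(D)y=0$, where $D$ denotes differentiation. Write $P(\lambda)-P(H)=\tilde P(\lambda,H)(\lambda-H)$. Then

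$$R(\lambda):=P(\lambda)\,c^\top(\lambda-H)^{-1}f=c^\top\tilde P(\lambda,H)f$$

is a polynomial. By (4), it is monic of degree $k:=M-4\ge0$. Let $\rho_0$ be the largest modulus of a zero of $PR$.

A time $t$ is *active* if $y(t)=e(t)$ or $y(t)=d(t)$. The boundary points of the active set are the *contact points*. For a compact interval $I\subset[a,b]$, a component of the active set in $I$ is a *touching point* if it is a single point, and a *subarc* otherwise. If there are finitely many components, the *pattern* in $I$ is their ordered list, recording the type and the constraint of each. The numbers $\kappa,\theta,\gamma$ are defined as in Section 1.

For a number $\rho\ge\rho_0$ and an integer $r\ge0$, we use the following conditions on $I$:

- **(A)** $|P(D)e|\le\rho^Mw$, and $|w^{(j)}|\le\rho^jw$ for $2\le j\le M$.
- **(B$_r$)** For the constraint $g\in\{e,d\}$ in question, $F=P(D)g$ satisfies $|F^{(r)}|\le\sum_{j=0}^{r-1}\rho^{r-j}|F^{(j)}|$.

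Any constraints of class $C^M$ satisfy (A) for large $\rho$. Condition (B$_0$) says that $g$ is an extremal output. Constants satisfy (B$_1$), and affine functions satisfy (B$_2$).

**Theorem 2.1.** For all integers $M\ge4$ and $r\ge0$, there is $\delta(M,r)>0$ with the following property. Let $e,d\in C^{M+r}[a,b]$, let $\rho\ge\rho_0$, and let $I\subset[a,b]$ be a compact interval with $\rho|I|\le\delta(M,r)$. Suppose that the optimal output of problem (1) is in one of the following situations:

(i) both constraints are active in $I$, condition (A) holds, and $r=0$;

(ii) only one constraint is active in $I$, and it satisfies (B$_r$).

Then the active set in $I$ has finitely many components, and either $\kappa=1$ or

$$\kappa+\theta+\gamma\le M+r-2. \tag{5}$$

In particular, $I$ contains at most $2M-6$ contact points in case (i), and at most $\max\{2,M+r-3\}$ in case (ii).

For the double integrator with $Q=0$, we have $P=\lambda^4$ and $R=1$. Affine constraints satisfy (A) and (B$_0$) with $\rho=0$. Hence $I$ may be the whole horizon, and we recover the four cases of Ref. 1.

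The proof rests on several lemmas. The first two reduce the optimality conditions to a scalar equation of fourth order with a forcing term. The next two show that contacts force sign changes of this term, and the last three bound the number of these sign changes. Equations involving measures are understood in the sense of distributions.

**Lemma 2.1.** A feasible pair $(x,u)$ is optimal if and only if there are a function $\psi$ of bounded variation and a finite measure $\mu$ with the following properties. The measure is supported on the active set, nonnegative on $\{y=e\}$, and nonpositive on $\{y=d\}$. Moreover, $u=B^\top\psi$, and $v=(x,\psi)$ satisfies

$$\dot v=Hv+f\mu. \tag{6}$$

Every solution of (6) satisfies $P(D)c^\top v=R(D)\mu$.

**Proof.** Let $\xi$ be the response to a control variation $\omega$, with $\xi(a)=0$. The set defined by (1c) has interior points in $C[a,b]$. By separation, optimality gives $\lambda_0\ge0$ and a measure $\mu$ with the stated support and signs, not both zero, such that

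$$\lambda_0\int_a^b(x^\top Q\xi+u^\top\omega)\,dt-\int_a^b\hat l^\top\xi\,d\mu \tag{7}$$

vanishes whenever $\xi(b)=0$. Hence (7) equals $\pi^\top\xi(b)$ for all $\omega$ and some vector $\pi$. Define $\psi$ by

$$\dot\psi=\lambda_0Qx-A^\top\psi-\hat l\mu,\qquad\psi(b)=\pi.$$

Integration by parts gives $\lambda_0u=B^\top\psi$.

Suppose that $\lambda_0=0$. Differentiating $B^\top\psi=0$ twice and using (2), we get $B^\top A^\top\hat l\,\mu=-B^\top(A^\top)^2\psi$. Thus $\mu$ has a density which is a fixed linear function of $\psi$. Then $\psi$ solves a linear equation with constant coefficients, and the density is analytic. It vanishes near $a$, so that $\mu=0$, a contradiction. We may therefore take $\lambda_0=1$.

Conversely, (6) implies that (7), with $\lambda_0=1$, vanishes for every feasible variation. The last integral in (7) is then nonnegative, and optimality follows by convexity. The final assertion is obtained by applying $c^\top\tilde P(D,H)$ to $(D-H)v=f\mu$. ∎

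Divide $P$ by $R$, writing $P=LR-T$ with

$$L=\lambda^4+\sum_{i=1}^4L_i\lambda^{4-i},\qquad R=\lambda^k+\sum_{i=1}^kR_i\lambda^{k-i},\qquad T=\sum_{i=1}^kT_i\lambda^{k-i}.$$

The coefficients are homogeneous polynomials in the zeros of $P$ and $R$. Hence, with $C$ depending only on $M$,

$$|L_i|\le C\rho^i,\qquad|R_i|\le C\rho^i,\qquad|T_i|\le C\rho^{i+4}. \tag{8}$$

Put $K=k+r$, and set $R_i=T_i=0$ for $i>k$.

**Lemma 2.2.** Let $g\in\{e,d\}$ and $z=y-g$. There are continuous functions $\zeta_0,\dots,\zeta_K$ such that

$$L(D)z=\mu+\zeta_0, \tag{9a}$$
$$\dot\zeta_{i-1}=\zeta_i-R_i\zeta_0+T_iz,\qquad1\le i\le K, \tag{9b}$$
$$\zeta_{k+j}=-D^jP(D)g,\qquad0\le j\le r. \tag{9c}$$

**Proof.** Define the distributions $\zeta_i$ successively by (9a) and (9b). Then

$$\zeta_k=R(D)\zeta_0-T(D)z=P(D)z-R(D)\mu=-P(D)g,$$

which gives (9c). The first $k$ equations in (9b) are now a linear differential system for $\zeta_0,\dots,\zeta_{k-1}$ with continuous forcing, so these functions are continuous too. ∎

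We write $z^g$ and $\zeta_i^g$ when the constraint must be indicated. By (9a), $z$ is of class $C^2$, and $z'''$ has bounded variation, with jumps equal to the atoms of $\mu$. For an active time $\tau$, put $\sigma(\tau)=1$ on the lower constraint and $\sigma(\tau)=-1$ on the upper one. Near $\tau$, the symbol $z$ refers to the constraint active there, so that $\sigma(\tau)z\ge0$ and $z(\tau)=z'(\tau)=0$.

A *gap* is an interval $G=(\alpha,\beta)\subset I$ which has active ends and contains no active point. It is a *return gap* if $\sigma(\alpha)=\sigma(\beta)$, and a *crossing gap* otherwise. On a gap, $z$ is of class $C^4$ up to the ends. We call the end $\alpha$, respectively $\beta$, *marked* if

$$\sigma(\alpha)z'''(\alpha+0)\ge0,\qquad\text{respectively}\qquad\sigma(\beta)z'''(\beta-0)\le0. \tag{10}$$

The *word* of $G$ consists of the following signs, in this order: $-\sigma(\alpha)$ if $\alpha$ is marked; $\sigma(\alpha)$ if $G$ is a return gap; $-\sigma(\beta)$ if $\beta$ is marked. An *alternation* is a finite sequence of alternating signs selected from the words of the gaps, in the order of time.

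**Lemma 2.3.**

(a) An unmarked end of a gap is isolated in the active set. If $I$ has active points beyond this end, then it is a marked end of the gap on its other side.

(b) If $2\le\kappa<\infty$, there is an alternation of length $\kappa+\theta+\gamma-2$. If there are infinitely many components, there are alternations of every length.

**Proof.** (a) If an end $\tau$ is not isolated, then $z'$ vanishes along a sequence tending to $\tau$, whence $z''(\tau)=0$. Now (10) follows from Taylor's formula and $\sigma z\ge0$. At an isolated active point, $\sigma(\tau)[z'''(\tau+0)-z'''(\tau-0)]\ge0$, so that (10) holds on at least one side.

(b) Suppose that $2\le\kappa<\infty$. Assign the sign $-\sigma$ to each component and the sign $\sigma$ to each return gap. These $\kappa+\gamma$ signs alternate. By (a), each subarc and each component other than the first and the last contains a marked end of a gap. Its sign therefore appears, in the proper place, in the word of that gap. We discard the other $2-\theta$ signs, which stand at the ends of the sequence.

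Suppose now that there are infinitely many components, hence infinitely many gaps. Only finitely many are crossing gaps, because $\{y=e\}$ and $\{y=d\}$ are disjoint compact sets. By (a), infinitely many return gaps have a marked end. The word of each of these contains both signs. ∎

The next lemma is stated for $\sigma(\alpha)=1$. For $\sigma(\alpha)=-1$, it applies after a reversal of all signs.

**Lemma 2.4.** Let $G=(\alpha,\beta)$ be a gap with $\sigma(\alpha)=1$, and let $Z\in C^4[0,1]$ satisfy $Z(0)=Z'(0)=0$. Assume the following.

- For a return gap, $Z\ge0$, $Z\not\equiv0$, and $Z(1)=Z'(1)=0$.
- For a crossing gap, $Z(1)=W(1)$ and $Z'(1)=W'(1)$, where $W\not\equiv0$ is affine and nonnegative on $[0,1]$.
- $Z'''(0)\ge0$ if $\alpha$ is marked, and $\sigma(\beta)Z'''(1)\le0$ if $\beta$ is marked.

Then $Z^{(4)}$ takes the signs of the word of $G$, strictly and in order, at points of $(0,1)$.

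**Proof.** For a return gap, the mean value theorem shows successively that $Z'$ takes the signs $+,-$, that $Z''$ takes the signs $+,-,+$, and that $Z'''(s_1)<0<Z'''(s_2)$ for some $0<s_1<s_2<1$. Hence $Z^{(4)}$ is positive somewhere in $(s_1,s_2)$. It is negative somewhere in $(0,s_1)$ if $\alpha$ is marked, and somewhere in $(s_2,1)$ if $\beta$ is marked.

For a crossing gap, integration by parts gives

$$\int_0^1s(1-s)Z'''(s)\,ds=Z'(1)-2Z(1)=-W(0)-W(1)<0.$$

Thus $Z'''(s_1)<0$ for some $s_1\in(0,1)$. A mark at $\alpha$ gives a negative value of $Z^{(4)}$ in $(0,s_1)$, and a mark at $\beta$ gives a positive value in $(s_1,1)$. ∎

For the next three lemmas, fix $M$ and $r$, and consider a sequence of problems and intervals $I$ with $\rho|I|\to0$, all in case (i) or all in case (ii). We omit the index of the sequence and pass to subsequences without comment. In particular, types, marks, and sets of active constraints are taken to be constant along the sequence. The symbol $\|\cdot\|_X$ denotes the supremum norm on $X$.

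A *block* is an interval $X=[\alpha,\alpha+h]\subset I$ with active ends which contains a gap. A gap is regarded as a block by taking its closure. The *size* of $X$ is

$$S(X)=\max_g\max\big\{\|z^g\|_X,\ h^{4+i}\|\zeta_i^g\|_X\ \ (0\le i<K)\big\}>0,$$

where $g$ ranges over the constraints active in $X$. We call a sequence of blocks *tame* if $h^{4+K}\|\zeta_K^g\|_X=o(S(X))$ for these $g$.

In case (ii), all blocks are tame, by (9c) and (B$_r$). In case (i), suppose that both constraints are active in $X$. Then $\|w\|_X\le2S(X)$, and (A) gives $h\|w'\|_X\le2\|w\|_X$ eventually. By (8) and (9), $\zeta_i^e-\zeta_i^d$ is a linear combination of $w,\dots,w^{(4+i)}$ in which $w^{(j)}$ has a coefficient of order $\rho^{4+i-j}$. Consequently,

$$h^{4+i}\|\zeta_i^e-\zeta_i^d\|_X=o(S(X)),\qquad0\le i\le K. \tag{11}$$

Together with the bound for $P(D)e$ in (A), this shows that such blocks are tame.

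Let $X$ be tame. After rescaling $X$ to $[0,1]$, the coefficients in (9b) become $h^iR_i$ and $h^{i+4}T_i$, and they tend to zero. By the Arzelà–Ascoli theorem, there is a polynomial $p$ of degree less than $K$ such that, uniformly in $s\in[0,1]$,

$$h^{4+i}\zeta_i^g(\alpha+hs)/S(X)\to p^{(i)}(s),\qquad0\le i\le K. \tag{12}$$

For $K=0$, this means that $p=0$. By (11), $p$ is the same for all $g$ active in $X$. We call $p$ the *profile* of $X$.

**Lemma 2.5.** Let $G=(\alpha,\beta)$ be a tame gap with profile $p$. For each $g$ active at an end of $G$, the functions $z^g(\alpha+|G|s)/S(G)$ converge in $C^4[0,1]$ to a polynomial $Z^g$ whose fourth derivative is $p$. For a crossing gap, $W=Z^e-Z^d$ is affine, nonnegative, and not identically zero. In all cases, $p$ takes the signs of the word of $G$, in order, in $(0,1)$.

**Proof.** The rescaled functions are bounded by one. They satisfy (9a) with $\mu=0$, with lower-order coefficients tending to zero, and with right-hand side tending to $p$. The inequality $\|Z\|_{C^3}\le C(\|Z\|+\|Z^{(4)}\|)$ shows that they are bounded in $C^4$, and the convergence follows.

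The limits $Z^g$ cannot all vanish. Otherwise $p=0$, and every term in the definition of $S(G)$ would be $o(S(G))$. For a crossing gap, (A) gives $W''=0$, and the other properties of $W$ follow from $Z^d\le0\le Z^e$. The boundary conditions and (10) pass to the limit, so that Lemma 2.4 applies. ∎

**Lemma 2.6.** Let $X$ be a tame block which is not the closure of a crossing gap. Then its profile is not zero, and all blocks contained in $X$ are tame.

**Proof.** On a return gap $G$, each of $z,z',z'',z'''$ has a zero in the closure of $G$, by Rolle's theorem. Hence $\|z^{(j)}\|_G\le|G|^{4-j}\|z^{(4)}\|_G$. For small $\rho|I|$, equation (9a) then gives

$$\|z^{(j)}\|_G\le2|G|^{4-j}\|\zeta_0\|_G,\qquad0\le j\le4. \tag{13}$$

Suppose that the profile is zero. Then $S(X)=\max_g\|z^g\|_X$ eventually. If only one constraint is active in $X$, all gaps in $X$ are return gaps, and (13) gives the contradiction $\|z\|_X=o(S(X))$. Thus both constraints are active, and $S(X)\le\|w\|_X$.

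Let $G$ be any crossing gap in $X$. The affine interpolant of $w$ at the ends of $G$ is bounded on $X$ by $2(h/|G|)\|w\|_G$. By (A), it differs from $w$ by $o(\|w\|_X)$. Therefore, eventually,

$$S(G)\ge\tfrac12\|w\|_G\ge\frac{|G|}{6h}S(X).$$

It follows that $|G|^{4+i}\|\zeta_i^g\|_G=o(S(G))$, so that the profile of $G$ is zero too. Thus $Z=Z^e$ in Lemma 2.5 is a cubic. Its boundary conditions give

$$Z''(0)=2W(0)+4W(1),\quad Z''(1)=-4W(0)-2W(1),\quad|Z'''|=6(W(0)+W(1))$$

when $G$ starts on $e$, with $Z'''<0$; the other case is symmetric. Hence neither end of $G$ is marked, and at both ends

$$|z''|\ge c_1S(G)/|G|^2\ge c_2S(X)/h^2, \tag{14}$$

with positive constants $c_1,c_2$.

Choose a crossing gap in $X$. One of its ends is interior to $X$. By Lemma 2.3(a), this point is a marked end of another gap $G'\subset X$. By what we have just proved, $G'$ is not a crossing gap. It is not a return gap either, since (13) would give $\|z''\|_{G'}=o(S(X)/h^2)$, contrary to (14) and the continuity of $z''$. Hence the profile $p$ is not zero.

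Let $j=\deg p<K$, and let $X'\subset X$ be a block of length $h'$. Since $p^{(j)}$ is a nonzero constant, (12) gives $S(X')\ge c_3(h'/h)^{4+j}S(X)$ with $c_3>0$. On the other hand, $h'^{\,4+K}\|\zeta_K^g\|_{X'}=(h'/h)^{4+K}o(S(X))$. Thus $X'$ is tame. ∎

The following lemma shows that sign changes are not lost when gaps of very different lengths are combined.

**Lemma 2.7.** Suppose that all blocks are tame. Let $\eta_0,\dots,\eta_m$ be an alternation, and let $X$ be the smallest block containing the gaps from which it is selected. Then the profile $p$ of $X$ is nonzero and has degree at least $m$. If the degree is $m$, the leading coefficient has the sign $\eta_m$.

**Proof.** We use induction on the number of gaps from which the alternation is selected. For one gap, $p$ takes the signs $\eta_0,\dots,\eta_m$ by Lemma 2.5, and the assertion follows.

Suppose that there are at least two gaps. Then $p\ne0$ by Lemma 2.6. By Lemma 2.5, we can attach to each $\eta_i$ a point $t_i$, at a fixed relative position in the interior of its gap, at which the profile of that gap has the sign $\eta_i$. We can arrange that $t_0<\dots<t_m$. We may assume that the relative positions in $X$ of these points and of the ends of their gaps converge. Let $s_0\le\dots\le s_m$ be the limits for the points $t_i$.

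Let $s^*$ be a value taken exactly by $s_i,\dots,s_{i+q}$. We claim that

$$p^{(j)}(s^*)=0\quad(0\le j<q),\qquad\eta_{i+q}\,p^{(q)}(s^*)\ge0. \tag{15}$$

Suppose first that one of these points lies in a gap whose relative length has a positive limit. Then $s^*$ is interior to the limit of that gap, so that $q=0$. Since $\zeta_0^g(t_i)$ eventually has the sign $\eta_i$, (15) follows from (12).

Otherwise, the gaps containing $t_i,\dots,t_{i+q}$ all shrink to $s^*$. The smallest block $X'$ containing them has length $h'=o(h)$, so it involves fewer of the selected gaps than $X$. By induction, its profile $\hat p$ has degree at least $q$, with leading sign $\eta_{i+q}$ in the case of equality. Let $j$ be the least integer with $p^{(j)}(s^*)\ne0$; then $j<K$. For $g$ active in $X'$, (12) shows that $\zeta_j^g$ eventually has the sign of $p^{(j)}(s^*)$ throughout $X'$, and that

$$\frac{h'^{\,5+j}\|\zeta_{j+1}^g\|_{X'}}{S(X')}\le\frac{h'\|\zeta_{j+1}^g\|_{X'}}{\|\zeta_j^g\|_{X'}}=O(h'/h)\to0.$$

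Thus $q\le\deg\hat p\le j$. If $j>q$, then (15) is clear. If $j=q$, the nonzero constant $\hat p^{(q)}$ is a limit of positive multiples of $\zeta_q^g$ on $X'$. Hence $p^{(q)}(s^*)$ has the sign $\eta_{i+q}$. This proves (15).

By (15), the rational function $p(s)/\prod_{\nu=0}^m(s-s_\nu)$ has at most simple poles. Its residue at $s^*$ is

$$\frac{p^{(q)}(s^*)}{q!\,\prod_{s_\nu\ne s^*}(s^*-s_\nu)},$$

which is zero or has the sign $\eta_{i+q}(-1)^{m-i-q}=\eta_m$. Suppose that $\deg p\le m$. The function is then nonzero and vanishes at infinity, so that some residue is not zero. The sum of the residues is the coefficient of $s^m$ in $p$. This coefficient is therefore nonzero and has the sign $\eta_m$. ∎

**Proof of Theorem 2.1.** If no $\delta(M,r)$ exists, there is a sequence as above in which the components are infinite in number, or $\kappa\ge2$ and (5) fails. The convex hull of the active set in $I$ is a tame block. It is not the closure of a crossing gap, since that pattern satisfies (5). By Lemma 2.6, all blocks are tame. By Lemma 2.3(b), there is an alternation of length $K+1$. Lemma 2.7 now gives a nonzero profile of degree at least $K$, which is impossible.

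It remains to count the contact points in $I$. There are at most two if $\kappa=1$, and at most $2\kappa-2+\theta$ if $\kappa\ge2$. In case (i), (5) bounds the latter number by $2M-6$. In case (ii), we have $\gamma=\kappa-1$, and (5) bounds it by $M+r-3$. ∎

By subdividing the horizon, we obtain global bounds.

**Corollary 2.1.**

(a) There is $\delta_n>0$, depending only on $n$, with the following property. For constant constraints $e\le0\le d$, the optimal output of problem (1) has at most

$$(4n-6)\big(1+\lfloor\rho_0(b-a)/\delta_n\rfloor\big)$$

contact points.

(b) If $e$ and $d$ are analytic on $[a,b]$, the optimal control is piecewise analytic, and the number of contact points has a bound independent of $x_a$ and $x_b$.

**Proof.** (a) Since $|P(0)e|\le\rho_0^Mw$, conditions (A) and (B$_1$) hold with $\rho=\rho_0$. Let $\delta_n$ be the least of the numbers $\delta(M,r)$ with $4\le M\le2n$ and $r\le1$. Apply Theorem 2.1 to equal subintervals, and note that $\max\{2,M-2\}\le2M-6\le4n-6$.

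(b) If $P(D)g\equiv0$, take $r=0$. Otherwise, take $r$ greater than the multiplicities of all zeros of $P(D)g$ in $[a,b]$. Then (A) and (B$_r$) hold for large $\rho$, and Theorem 2.1 gives the bound. On inactive intervals, $\mu=0$. Inside a subarc, (4) and (6) give $\mu=g^{(4)}-c^\top H^4v$. In both cases, (6) is a linear equation with constant coefficients and analytic forcing. ∎

## 3. Realization of the Patterns

We now show that inequality (3) is the only restriction on short horizons.

**Theorem 3.1.** Fix $A,B,Q,l$ satisfying (2), and functions $e<d$ of class $C^M$ near $a$. Let a pattern with $\kappa\ge2$ satisfy (3). Then, for every $b>a$ sufficiently close to $a$, there are end states $x_a,x_b$ for which the optimal output of problem (1) has exactly this pattern in $[a,b]$.

In particular, take a touching point, $M-4$ subarcs, and a touching point, placed alternately on the two constraints. This pattern has $2M-6$ contact points. For $M\ge5$, a pattern on one constraint with $2\kappa+\theta=M-1$, all of whose inner components are subarcs, has $M-3$ contact points.

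We first construct the pattern in a polynomial model with the constraints $0$ and $1$. The subarcs divide the remaining time into consecutive *excursions*, which we number by consecutive integers $j$. The first or last excursion is called *bare* if it contains no touching point. There are $\theta$ bare excursions.

A *configuration* on a compact interval consists of a polynomial $p$ of degree less than $k$, an increasing list of interior contact times as required by the pattern, and, for each excursion, a polynomial $z_j$ with $z_j^{(4)}=p$. For each contact time $\tau$ of the $j$th excursion, let $g\in\{0,1\}$ be the prescribed constraint, and form the numbers

$$(z_j-g)(\tau),\qquad(z_j-g)'(\tau),\qquad\text{and, at an end of a subarc, }(z_j-g)''(\tau). \tag{16}$$

Let $\Phi_0$ be the polynomial map which assigns all these numbers to a configuration.

**Lemma 3.1.** Let $k\ge0$, $\kappa\ge2$, and $\kappa+\theta+\gamma\le k+2$. There is a configuration on $[0,1]$ such that:

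(a) $\Phi_0$ vanishes and has a surjective derivative there;

(b) $0<z_j<1$ on the $j$th excursion except at the contact times, $z_j''\ne0$ at the touching points, and $z_j'''\ne0$ at the ends of subarcs;

(c) $\sigma p<0$ on every closed subarc.

**Proof.** By an affine change of time, it suffices to work on some compact interval.

*Step 1: One excursion.* Consider an excursion which is not bare. Give it a node of multiplicity one for each touching point and a node of multiplicity two for each end of a subarc. Assign to these nodes the heights $0$ or $1$ prescribed by the pattern. Between two consecutive nodes of equal height, insert a node of multiplicity one and height $1/2$. Denote the multiplicities by $m_0,\dots,m_N$. Then $N\ge1$, the inner nodes are simple, and the heights rise and fall alternately.

For $0=s_0\le\dots\le s_N=1$, send the vector of distances $s_i-s_{i-1}$ to the vector of integrals

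$$\int_{s_{i-1}}^{s_i}\prod_{\nu=0}^N|s-s_\nu|^{m_\nu}\,ds,\qquad1\le i\le N,$$

normalized to have sum one. This is a continuous map of the simplex which sends every face into itself, so it is onto by Brouwer's theorem. Choose the nodes so that the integrals are proportional to the absolute differences of the heights. The nodes are then distinct. We obtain a polynomial $Y_j$ of degree $N_j=1+\sum m_\nu$ which takes the prescribed heights at the nodes, and whose derivative vanishes exactly there, with the prescribed multiplicities.

Regard (16) for $Y_j$ as a function of the contact nodes and of the $N_j$ lower coefficients. Its derivative is surjective. Indeed, moving a contact node changes, to first order, only the last number in (16) at that node, and at a nonzero rate. The remaining numbers are at most $N_j-1$ Hermite interpolation data.

Counting the nodes gives

$$\sum_{j\text{ not bare}}(N_j-4)=\kappa+\theta+\gamma-3<k. \tag{17}$$

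If there are no subarcs, there is only one excursion. We then take $z_j=Y_j$ and $p=Y_j^{(4)}$ on an interval slightly larger than $[0,1]$, and the proof is finished.

*Step 2: Joining the excursions.* Suppose that there are subarcs. In this step, indices refer to excursions which are not bare. For these, $n_j:=N_j-4\ge0$. The zeros of $Y_j'$ are real and at most double. By Rolle's theorem, the zeros of $Y_j^{(4)}$ are real and lie strictly between the extreme nodes.

If the last node is the beginning of a subarc with sign $\sigma$, then $Y_j'$ has the sign $-\sigma$ on both sides of this double zero. Hence the leading coefficient of $Y_j$ has the sign $-\sigma$, and so does $Y_j^{(4)}$ at and beyond this node. By reflection, if the first node is the end of a subarc with sign $\sigma$, then $Y_j^{(4)}$ has the sign $-\sigma$ at and before that node.

Let $\beta_j$ be the leading coefficient of $Y_j^{(4)}$, and put $\pi_j=\prod_{i\ne j}(j-i)^{n_i}$. We have just seen that $\beta_j$ and $(-1)^{n_{j+1}}\beta_{j+1}$ have the same sign. The same is true of $\pi_j$ and $(-1)^{n_{j+1}}\pi_{j+1}$. Thus all quotients $\beta_j/\pi_j$ have a common sign. For $\Lambda$ of this sign, define $\varepsilon_j>0$ by

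$$\Lambda\pi_j\varepsilon_j^{N_j}=\beta_j.$$

Given polynomials $\tilde Y_j$ with the same leading terms as $Y_j$, put

$$p(s)=\Lambda\prod_j\beta_j^{-1}\varepsilon_j^{n_j}\,\tilde Y_j^{(4)}\big((s-j)/\varepsilon_j\big).$$

By (17), $\deg p<k$. Let $z_j$ be the solution of $z_j^{(4)}=p$ for which $z_j(j+\varepsilon_js)-\tilde Y_j(s)=O(s^4)$ at $s=0$. As $|\Lambda|\to\infty$, all $\varepsilon_j$ tend to zero, and

$$\varepsilon_j^4\,p(j+\varepsilon_js)\to\tilde Y_j^{(4)}(s),\qquad z_j(j+\varepsilon_js)\to\tilde Y_j(s).$$

The coefficients converge locally uniformly, together with their derivatives with respect to the lower coefficients of all $\tilde Y_i$.

Write the contact times of the $j$th excursion as $j+\varepsilon_j\tilde s$. After rescaling, the map (16) converges in $C^1$ to the product of the maps of Step 1. For large $|\Lambda|$, it therefore has a zero with surjective derivative, and this zero tends to the polynomials and nodes of Step 1. Property (b) follows from the convergence, if a first or last excursion is cut off slightly beyond its extreme node. The real zeros of $p$ lie inside the excursions. Since $\kappa\ge2$, every subarc adjoins an excursion which is not bare, and $p$ has the sign $-\sigma$ at their common point.

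*Step 3: Bare excursions.* Give any positive length to a subarc adjoining a bare excursion. Then (c) holds on all subarcs. For the bare excursion, choose $z_j$ with $z_j^{(4)}=p$ so that the three numbers (16) vanish and $z_j'''=\pm1$ at the contact time, with the sign that leads into the strip. Take the excursion short enough for (b) to hold. The free cubic part of $z_j$ controls these three numbers and affects no others, so that (a) is preserved. ∎

**Proof of Theorem 3.1.** By homogeneity, we may assume that $w(a)=1$. Put $h=b-a$ and $t=a+hs$. In terms of $z=y-e$, the constraints become $g_h=0$ and $g_h=w(a+hs)$. Let $\mathcal L_h=D^4+\sum_{i=1}^4h^iL_iD^{4-i}$, with derivatives in $s$.

Describe a configuration by $p$, the contact times, and the values of $z_j,\dots,z_j'''$ at the left end of each excursion. Given these parameters and $h\ge0$, integrate from left to right the system

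$$\zeta_{i-1}'=\zeta_i-h^iR_i\zeta_0+h^{i+4}T_iz,\qquad\zeta_{i-1}(0)=p^{(i-1)}(0),\qquad1\le i\le k,$$

where $\zeta_k(s)=-h^M(P(D)e)(a+hs)$. On subarcs, set $z=g_h$. On excursions, let $z$ solve $\mathcal L_hz=\zeta_0$ with the given initial values. The functions $\zeta_i$ are continued continuously. Let $\Phi_h$ be the list (16) for $z-g_h$, evaluated from the side of the excursions.

The map $\Phi_h$ is jointly continuous in $h$ and the parameters, and it reduces to $\Phi_0$ for $h=0$. Restrict it to an affine subspace through the configuration of Lemma 3.1 on which the derivative of $\Phi_0$ is invertible. By Brouwer's theorem, $\Phi_h$ has a zero for all small $h$, and this zero tends to that configuration as $h\to0$.

The corresponding function $z$ is of class $C^2$. On each excursion, it is close to $z_j$ in $C^4$. By Lemma 3.1(b), it lies in the strip, is strictly inside at $s=0$ and $s=1$, and has exactly the prescribed pattern.

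The measure $\mu=\mathcal L_hz-\zeta_0$ is supported on the subarcs. Its density there tends to $-p$, and hence has the sign $\sigma$ by Lemma 3.1(c). Its atoms are the jumps of $(z-g_h)'''$ at the ends of subarcs. They have the sign $\sigma$ as well, because $\sigma(z-g_h)\ge0$ has a zero of order three on the side of the excursion.

Return to the variable $t$ and put $y=e+z$. Then (9) holds with $g=e$ and $r=0$, and elimination of the $\zeta_i$ gives $P(D)y=R(D)\mu$. Let $v^0$ be any solution of (6) with this measure. By Lemma 2.1, $P(D)(y-c^\top v^0)=0$, so that $y-c^\top v^0$ is an extremal output. Thus $y=c^\top v$ for some solution $v=(x,\psi)$ of (6). By Lemma 2.1 again, $u=B^\top\psi$ is optimal for the end states $x_a=x(a)$ and $x_b=x(b)$. ∎

## 4. Double Integrator with Curved Constraints

For the double integrator, the forcing term in (9a) does not depend on the solution. When the width is affine, this removes the restriction on the length of the interval.

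**Theorem 4.1.** Consider problem (1) for $\ddot y=u$ and $Q=0$. Let $w$ be affine, let $e\in C^4[a,b]$, and let $e^{(4)}$ have at most $N$ sign changes. Then the active set in $[a,b]$ has finitely many components, and either $\kappa\le1$ or

$$\kappa+\theta+\gamma\le N+3. \tag{18}$$

In particular, there are at most $2N+4$ contact points. Every pattern with $\kappa\ge2$ satisfying (18) occurs for $w=1$, some polynomial $e$ of degree at most $N+4$, and some end states.

**Proof.** On every gap, $z^{(4)}=-e^{(4)}$ for either constraint. Since $w$ is affine, Lemma 2.4 applies directly to $z$, rescaled to $[0,1]$. Hence no alternation is longer than $N+1$. Lemma 2.3(b), whose proof does not use the length of $I$, gives finiteness and (18). The contact points are counted as in Theorem 2.1.

For the converse, apply Lemma 3.1 with $k=N+1$, transfer the configuration to $[a,b]$, and choose $e$ with $e^{(4)}=-p$. Let $z$ equal $z_j$ on the excursions and $0$ or $1$ on the subarcs. As in the proof of Theorem 3.1, the measure $(e+z)^{(4)}$ has the support and signs required in Lemma 2.1. Thus $y=e+z$ is optimal for its end states. ∎

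## 5. Examples

**Example 5.1.** This example shows that the number $4n-6$ cannot be reduced in any dimension. For $n\ge3$, consider

$$\xi^{(n)}=u,\qquad y=(D+1)^{n-2}\xi,\qquad Q=0.$$

The transfer function is $\Gamma(\lambda)=(\lambda+1)^{n-2}/\lambda^n$, and

$$c^\top(\lambda-H)^{-1}f=\Gamma(\lambda)\Gamma(-\lambda)=(\lambda^2-1)^{n-2}/\lambda^{2n}.$$

Hence $P=\lambda^{2n}$, $M=2n$, and $\rho_0=1$. All affine constraints satisfy (A) and (B$_0$) with $\rho=1$. If $b-a\le\delta(2n,0)$, there are therefore at most $4n-6$ contact points, however narrow the strip and whatever the end states. By Theorem 3.1, this number is attained on all sufficiently short horizons. For $n=3$, the six contact points come from a touching point on $e$, a subarc on $d$, a subarc on $e$, and a touching point on $d$, or from the same sequence with $e$ and $d$ interchanged.

**Example 5.2.** The restriction on the length in Theorem 2.1 cannot be dropped in general. Consider

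$$\ddot y+y=u,\qquad Q=0,\qquad-1\le y\le1.$$

Here $P=(\lambda^2+1)^2$, $M=4$, and $\rho_0=1$. On $[0,N\pi]$, the output $y=\sin t$ has zero cost and is optimal for its end states. It has $N$ touching points. Thus, the linear growth with the horizon in Corollary 2.1(a) is also of the right order.
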